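\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pf}{p^{f}}
\newcommand{\ph}{\hat p}
\newcommand{\pout}{p^{\mathrm{out}}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\mcl}{\mathcal{M}_\lambda}
\newcommand{\Opt}{\mathrm{Opt}}
\newcommand{\Rad}{\mathrm{Rad}}
\newcommand{\remix}{\textup{\textsc{Re-Mix}}}
\newcommand{\smix}{\textup{\textsc{Simple-Mix}}}
\newcommand{\emix}{$\eps$-\textup{\textsc{Mix}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
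\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Optimally Interpolating between Individual Fairness and Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A fair lottery makes a promise to every participant, and a planner who departs from it to gain welfare should keep most of each promise. H{\o}gsgaard, Karras, Ma, Rathi and Schwiegelshohn showed how to nearly maximize welfare within total variation distance $\alpha$ of a fair mechanism that can only be sampled. That constraint, however, lets individual agents lose everything.

We solve the individual version of their problem. Each of $n$ agents must keep a $1-\alpha$ fraction of her expected utility, with no error term and no failure probability. Given a $\lambda$-approximation algorithm for nonnegative combinations of the welfare and the utilities, we obtain a $(1-\eps)\frac{\alpha\lambda}{1-(1-\alpha)\lambda}$ fraction of the best welfare compatible with this requirement, from $\lceil(1-\alpha)^2n/(\alpha\eps^2)\rceil$ samples. The ratio is optimal for black-box algorithms, and for $n\ge2$ and small $\eps$ the number of samples is optimal up to a constant. With a correspondingly stronger oracle, and for fixed $\alpha$ and $\eps$, $O(n)$ samples even protect every agent in the sense of stochastic dominance, however large the solution space. For monotone submodular functions over a matroid we determine the exact approximation threshold for every $\alpha$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Finally, if computation is free, our rule is instance-optimal for every convex notion of fairness up to squaring the number of samples, and no algorithm avoids the square.
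\end{abstract}

\section{Introduction}
Lotteries are the usual way to be fair when a resource cannot be split. School seats and hospital internships are handed out in a random order, and citizens' panels are drawn by lot. Such mechanisms are easy to run and to defend, but they can waste welfare. Under random serial dictatorship (RSD), it may happen that all agents would prefer one and the same other lottery \cite{BM01}. The mechanisms are also hard to inspect, since computing the probabilities of RSD is \#P-hard \cite{ABB13,SS15}. A planner who wants to improve on one has to work from samples of it.

H{\o}gsgaard et al.\ \cite{HKM23} formalized this task as \emph{fair-to-welfare interpolation} (FWI). The planner has sample access to a \emph{fair prior} and a $\lambda$-approximation algorithm for welfare. She seeks the best lottery within total variation distance $\alpha$ of the prior. Their algorithm \emix{} meets the distance constraint exactly and loses only a factor $(1-\eps)\lambda$ in welfare.

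From the point of view of an agent, total variation is both too weak and too strong. In a raffle among $n$ agents, it allows $\lfloor\alpha n\rfloor$ of them to lose their entire chance of winning. Yet it forbids moving to a lottery that everyone prefers, if that lottery has a different support. H{\o}gsgaard et al.\ point to a remedy. Their second algorithm, \smix{}, runs the welfare algorithm with probability $\alpha$ and the fair mechanism otherwise. Every agent then keeps a $1-\alpha$ fraction of her expected utility, and this \emph{individual fairness} is one of their reasons for recommending it. But \smix{} may collect only an $\alpha\lambda$ fraction of the welfare that is compatible with this guarantee.

This paper takes individual fairness as the constraint. How much of the best individually fair welfare can be obtained from the two mechanisms, and from how many samples? The difficulty is that the entitlements cannot be estimated. An agent may draw all of her utility from an event that never shows up in the samples, and she is still owed a $1-\alpha$ fraction of it.

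\subsection*{Our Contribution:}
We study two guarantees. The \emph{cardinal} one preserves a $1-\alpha$ fraction of each agent's expected utility. The \emph{ordinal} one preserves, for each agent and each threshold, a $1-\alpha$ fraction of her probability of reaching that threshold. Utilities and welfare are arbitrary nonnegative functions. In contrast to \cite{HKM23}, the welfare algorithm must accept nonnegative weights on the protected quantities (Section~\ref{sec:notation}).

Our algorithm \remix{} solves the problem for the empirical distribution of its samples and draws from the result. It is exactly fair for any number of samples. Our results on its welfare are as follows.

\begin{itemize}
\item \textbf{The optimal ratio.} Under either guarantee, \remix{} obtains a $(1-\eps)\rho$ fraction of the optimum with polynomially many oracle calls, where
\[
\rho=\rho(\alpha,\lambda):=\frac{\alpha\lambda}{1-(1-\alpha)\lambda}.
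\]
Equivalently, a $(1+c)$-approximation without fairness becomes a $(1+c/\alpha)$-approximation with it. An exact oracle gives $\rho=1$, where \smix{} gives $\alpha$. No algorithm that outputs only solutions supplied by the two mechanisms beats $\rho$ (Theorems~\ref{thm:main} and~\ref{thm:tight}).

\item \textbf{The optimal number of samples.} For $n\geq2$ and $\eps\le(1-\alpha)/24$, a $(1-\eps)$-approximation under the cardinal guarantee takes $\Theta((1-\alpha)^2n/(\alpha\eps^2))$ samples. The ordinal guarantee may involve exponentially many constraints, yet $O(n/(\alpha\eps)^2)$ samples suffice. With $o(n)$ samples and fixed $\alpha$, no algorithm has a worst-case ratio above $\alpha$ under either guarantee (Theorems~\ref{thm:main}, \ref{thm:tight} and~\ref{thm:square}).

\item \textbf{The submodular threshold.} For the cardinal guarantee with monotone submodular functions over a matroid, we find the best polynomial-time ratio for each fixed $\alpha$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$. It equals the black-box ratio $\rho(\alpha,1-1/e)$ for $\alpha\le(e-1)^{-2}\approx0.339$ and is strictly larger beyond that point (Theorem~\ref{thm:sub}).

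\item \textbf{Every convex notion of fairness.} Fix any closed convex notion of closeness to the prior, and ignore running time. On every prior, \remix{} with $O(r^2/\eps)$ samples obtains a $1-\eps$ fraction of the welfare of any fair $r$-sample algorithm, even one tailored to that prior. No algorithm achieves this with $o(r^2)$ samples (Theorems~\ref{thm:universal} and~\ref{thm:square}).
\end{itemize}

For one-to-one assignments we can also take $\alpha=0$. This gives a polynomial-time lottery that weakly stochastically dominates RSD, and whose average welfare is within an additive $\eps$ of the best such lottery (Proposition~\ref{prop:zero}). We do not settle the dependence on $\alpha$ and $\eps$ in the ordinal sample bound, and we make no claims about incentives.

\subsection*{Additional Related work:}
Re-optimizing a sample is not a new idea. It underlies \emix{}. Bronfman et al.\ \cite{BAHR18} improve estimated RSD probabilities by a linear program in the Israeli internship match, and Kesten et al.\ \cite{KKN17} improve RSD by trading across finitely many draws. Aziz et al.\ \cite{ABCD26} optimize over ex-post stable lotteries that dominate a given random matching. What we add are finite-sample welfare guarantees against the true optimum, together with lower bounds. Caragiannis and Homrighausen \cite{CH24} study the number of samples needed to estimate the welfare of RSD itself. Optimization under stochastic dominance constraints goes back to \cite{DR03}. Its sample-based analyses \cite{HHM12,CMD24} satisfy the constraints approximately or with high probability.

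Kawase and Sumita \cite{KS20} and Hartman et al.\ \cite{HAHS25} reduce max-min and leximin lotteries to weighted welfare maximization. There the factor $\lambda$ is passed on to the agents' guarantees, whereas here the welfare has to absorb it. Our Lemma~\ref{lem:respond} uses the covering method of Garg and K\"onemann \cite{GK07} and Young \cite{You01}. Section~\ref{sec:sub} builds on continuous greedy \cite{CCPV11,FNS11} and on the hardness of coverage \cite{Fei98,FLT04}. The closest relative of Section~\ref{sec:universal} is the work of Dughmi and Pour \cite{DP26}, who prove a quadratic comparison of the same kind for PAC learning, also by passing to the empirical distribution.

\section{Notation and Framework}\label{sec:notation}
Let $\Sol$ be a finite solution space with a welfare function $V:\Sol\to\mathbb{R}_{\ge0}$. Each agent $a\in[n]$ has a utility function $u_a:\Sol\to\mathbb{R}_{\ge0}$. The welfare may be $\sum_au_a$, but it need not be. Let $\Delta$ be the set of lotteries over $\Sol$, and identify a solution with the point mass on it. For $f:\Sol\to\mathbb{R}$ and $p\in\Delta$, write $f(p)=\sum_xp_xf(x)$. The fair prior $\pf\in\Delta$ is available only through independent samples.

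Fairness is specified by a family $\U$ of \emph{tests}. In the \emph{cardinal} case, $\U=\{u_1,\dots,u_n\}$. In the \emph{ordinal} case, $\U$ consists of the indicators of all upper contour sets $\{x:u_a(x)\ge u_a(z)\}$ with $a\in[n]$ and $z\in\Sol$. For $\alpha\in(0,1)$, a lottery $p$ is \emph{fair for} $\nu\in\Delta$ if
\begin{equation}\label{eq:fair}
u(p)\ge(1-\alpha)\,u(\nu)\qquad\text{for all }u\in\U .
\end{equation}
Ordinal fairness implies cardinal fairness for all nonnegative utilities that induce the same rankings. The two notions coincide for $0/1$ utilities. Our benchmark is $\Opt(\pf)$, where
\[
\Opt(\nu):=\max\{V(p):p\in\Delta\text{ is fair for }\nu\}.
\]
As in \cite{HKM23}, an algorithm outputs one solution, and its output distribution is taken over both its samples and its coins. The algorithm is \emph{fair} if, for every prior, it halts almost surely and its output distribution is fair for that prior.

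For nonnegative weights $y=(y_0,(y_u)_{u\in\U})$, put $g_y=y_0V+\sum_uy_uu$. The \emph{welfare mechanism} $\mcl$ receives the nonzero weights and returns a solution $x$ with $g_y(x)\ge\lambda\max_{\Sol}g_y$. In the cardinal case with $V=\sum_au_a$, this is welfare maximization with rescaled utilities. For one-to-one assignments with additive welfare, it is a maximum-weight matching problem in both cases. Running times count arithmetic operations, evaluations of $V$ and the $u_a$, and oracle calls.

Finally, the \emph{breadth} $k$ of an instance is the largest size of a set of solutions in which every member is strictly preferred to all other members by some agent. Different members need different agents, so $k\le n$.

\section{Interpolating Between Individual Fairness and Welfare}\label{sec:main}
This section analyzes \remix{} for arbitrary utilities and welfare. Its main result is the following.

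\begin{theorem}\label{thm:main}
Let $\alpha,\eps\in(0,1)$. Given $\mcl$, Algorithm~\ref{alg:remix} is fair and runs in time polynomial in $n$, $1/\alpha$ and $1/\eps$. Its output distribution $\pout$ satisfies
\[
V(\pout)\ge(1-\eps)\cdot\rho(\alpha,\lambda)\cdot\Opt(\pf).
\]
It draws $s=\lceil(1-\alpha)^2n/(\alpha\eps^2)\rceil$ samples in the cardinal case and $s=O(k/(\alpha\eps)^2)$ samples in the ordinal case. It does not need to know $\lambda$.
\end{theorem}

The algorithm treats the empirical entitlements as if they were the true ones. An agent whose lucky event is missing from the sample may get nothing. She is repaid on the rare occasions when the event does appear, because it then carries weight at least $1/s$. The question is how much welfare these overpayments cost. We do not try to bound the error of each entitlement. By duality, it is enough to control those nonnegative combinations of tests that are bounded by $1$, and these form a small class.

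\begin{algorithm}[ht]
\caption{Individually fair interpolation (\remix)}\label{alg:remix}
\textbf{Input:} Sample access to $\pf$, the mechanism $\mcl$, and parameters $\alpha$, $\eps$, $s$.\\
\textbf{Output:} A solution whose distribution $\pout$ is fair for $\pf$.
\begin{algorithmic}[1]
\STATE Draw $X_1,\dots,X_s$ from $\pf$, and let $\ph$ be their empirical distribution.
\STATE Compute a lottery $q$ of high welfare that is fair for $\ph$, using Lemma~\ref{lem:respond}.
\RETURN a solution drawn from $q$.
\end{algorithmic}
\end{algorithm}

We derive Theorem~\ref{thm:main} from three lemmas. The first concerns fairness, and the second bounds the cost of replacing $\pf$ by $\ph$.

\begin{lemma}\label{lem:fair}
Algorithm~\ref{alg:remix} is fair for every $s\ge1$.
\end{lemma}

\begin{lemma}\label{lem:empirical}
We have $\E[\Opt(\ph)]\ge(1-\delta_s)\Opt(\pf)$. Here $\delta_s=\frac{1-\alpha}{2}\sqrt{n/(\alpha s)}$ in the cardinal case, and $\delta_s=\frac{C}{\alpha}\sqrt{k/s}$ in the ordinal case, for an absolute constant $C$.
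\end{lemma}

The third lemma implements Step 2. Fix $\ph$. A \emph{$\beta$-responder with error $\eta$} is a procedure that, given weights $y\ge0$, returns a solution $x$ with
\begin{equation}\label{eq:respond}
g_y(x)\ge(1-\eta)\Big(y_0\,\beta\,\Opt(\ph)+(1-\alpha)\sum_uy_u\,u(\ph)\Big).
\end{equation}

\begin{lemma}\label{lem:respond}
Let $0<\eta\le\alpha/7$. Given a $\beta$-responder with error $\eta$, we can compute, in time polynomial in $n$, $s$ and $1/\eta$ and without knowing $\beta$, a lottery $q$ that is fair for $\ph$ and has $V(q)\ge(1-7\eta/\alpha)\beta\,\Opt(\ph)$. The lottery is fair for $\ph$ even if some responses violate \eqref{eq:respond}.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $y$, let $x$ maximize $g_y$ among the samples and the output of $\mcl$. Let $q^*$ attain $\Opt(\ph)$, and put $\theta=\alpha/(1-(1-\alpha)\lambda)\in(0,1]$. Then
\[
g_y(x)\ge\theta\lambda\,g_y(q^*)+(1-\theta)\,g_y(\ph)
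\ge y_0\,\theta\lambda\,\Opt(\ph)+\big(\theta\lambda(1-\alpha)+1-\theta\big)\sum_uy_u\,u(\ph).
\]
We have $\theta\lambda=\rho$ and $\theta\lambda(1-\alpha)+1-\theta=1-\alpha$, so this is a $\rho$-responder. Apply Lemma~\ref{lem:respond} with $\eta=\alpha\eps/14$. The stated values of $s$ give $\delta_s\le\eps/2$. Hence $V(\pout)=\E[V(q)]\ge(1-\eps/2)^2\rho\,\Opt(\pf)$ by Lemma~\ref{lem:empirical}. Fairness is Lemma~\ref{lem:fair}.
\end{proof}

We now prove the three lemmas in order.

\begin{proof}[Proof of Lemma~\ref{lem:fair}]
For each test $u$, we have $u(\pout)=\E[u(q)]\ge(1-\alpha)\E[u(\ph)]=(1-\alpha)u(\pf)$.
\end{proof}

For Lemma~\ref{lem:empirical}, define the class
\[
\K:=\Big\{f=\sum_{u\in\U}y_uu\;:\;y\ge0,\ f(x)\le1\text{ for all }x\in\Sol\Big\}.
\]
In the ordinal case, $\K$ can have dimension $|\Sol|$, and its coefficients need not sum to at most $1$. The next claim shows that it behaves like a class of dimension $k$.

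\begin{claim}\label{clm:cone}
In the ordinal case, $\E\sup_{f\in\K}\big(f(\ph)-f(\pf)\big)\le C\sqrt{k/s}$.
\end{claim}

\begin{proof}
For a class $\mathcal{H}$ of functions, let $\Rad(\mathcal{H})=\E\sup_{h\in\mathcal{H}}\frac1s\sum_j\xi_jh(X_j)$, where the $\xi_j$ are independent uniform signs. We use four standard facts \cite[Section 3]{BBL05}. The expectation in the claim is at most $2\Rad(\K)$. Passing to the convex hull leaves $\Rad$ unchanged. Composing with an $L$-Lipschitz map multiplies $\Rad$ by at most $L$. A class of indicators of VC dimension at most $k$ has $\Rad=O(\sqrt{k/s})$.

Let $\mathcal{G}$ consist of the indicators of all unions of upper contour sets, including the empty union. Suppose that $\mathcal{G}$ shatters a set $D\subseteq\Sol$. For every $x\in D$, some union meets $D$ exactly in $\{x\}$, and hence so does a single upper contour set. The agent who owns that set strictly prefers $x$ to the rest of $D$. So $\mathcal{G}$ has VC dimension at most $k$.

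Now take $f=\sum_Fy_F\mathbf{1}_F\in\K$. Select each upper contour set $F$ independently with probability $1-e^{-y_F}$. The union of the selected sets contains $x$ with probability $1-e^{-f(x)}$. Therefore $1-e^{-f}$ lies in the convex hull of $\mathcal{G}$. This function takes values in $[0,1-1/e]$. On that interval the map $z\mapsto-\ln(1-z)$ is $e$-Lipschitz, and it sends $1-e^{-f}$ back to $f$. We conclude that $\Rad(\K)\le e\cdot\Rad(\mathcal{G})=O(\sqrt{k/s})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:empirical}]
We may assume that $V$ is not identically zero. The linear program defining $\Opt(\nu)$ is feasible, since $\nu$ is fair for itself. By duality,
\[
\Opt(\nu)=\min\Big\{h-(1-\alpha)\sum_uy_u\,u(\nu)\;:\;y\ge0,\ V+\sum_uy_uu\le h\text{ on }\Sol\Big\}.
\]
The dual constraints do not depend on $\nu$. Let $(h,y)$ be optimal for $\ph$. Then $h>0$, and $f=\frac1h\sum_uy_uu$ belongs to $\K$ because $V\ge0$. We have
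\[
\Opt(\ph)=h\big(1-(1-\alpha)f(\ph)\big)\qquad\text{and}\qquad\Opt(\pf)\le h\big(1-(1-\alpha)f(\pf)\big).
\]
Both brackets are at least $\alpha$. Dividing, we get $\Opt(\ph)\ge(1-\mathcal{E})\Opt(\pf)$, where
\[
\mathcal{E}:=\sup_{f\in\K}\frac{(1-\alpha)\big(f(\ph)-f(\pf)\big)}{1-(1-\alpha)f(\pf)}.
\]
In the ordinal case, Claim~\ref{clm:cone} gives $\E[\mathcal{E}]\le\frac{C}{\alpha}\sqrt{k/s}$.

In the cardinal case, let $e_1,\dots,e_d$ be an orthonormal basis in $L^2(\pf)$ of the span of the functions $u_a-u_a(\pf)$. Put $Z=(\sum_je_j(\ph)^2)^{1/2}$, so that $\E[Z^2]=d/s\le n/s$. Let $f\in\K$ and $m=f(\pf)$. Since $0\le f\le1$, the variance of $f$ is at most $m(1-m)$. By Cauchy--Schwarz,
\[
f(\ph)-f(\pf)\le Z\sqrt{m(1-m)}.
\]
The denominator in $\mathcal{E}$ equals $(1-m)+\alpha m\ge2\sqrt{\alpha m(1-m)}$. Thus $\mathcal{E}\le(1-\alpha)Z/(2\sqrt\alpha)$, and $\E[Z]\le\sqrt{n/s}$ finishes the proof.
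\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:respond}]
Only tests with $u(\ph)>0$ matter. In the ordinal case, only the upper contour sets of sampled solutions matter, since any other upper contour set of positive mass contains one of these with the same mass. So at most $ns$ tests remain, and fairness for $\ph$ can be checked directly. We generate several candidate lotteries and return the best fair one.

Put $v^*=(1-\eta)\beta\,\Opt(\ph)$. The weights $y_0=1$ and $y_u=0$ yield a solution $A$ with $V(A)\ge v^*$. The first candidate is $\alpha A+(1-\alpha)\ph$. It is always fair, and it suffices if $v^*\le\alpha V(A)$. Otherwise, one of the values
\[
v=(1-\eta)^iV(A),\qquad0\le i\le\lceil\eta^{-1}\ln(1/\alpha)\rceil,
\]
lies in $[(1-\eta)v^*,v^*]$. We try them all and analyze this one. Let $f_1,\dots,f_M$ be the function $V/v$ together with the functions $u/((1-\eta)(1-\alpha)u(\ph))$ for the remaining tests. By \eqref{eq:respond}, for any weights $\omega\ge0$ the responder finds $x$ with
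\begin{equation}\label{eq:cover}
\sum_j\omega_jf_j(x)\ge\sum_j\omega_j.
\end{equation}
We abandon a value of $v$ as soon as a response violates \eqref{eq:cover}.

We place mass on solutions in rounds. Let $c_j$ be the integral of $f_j$ against the mass placed so far. Call $j$ \emph{active} while $c_j<B:=\lceil\eta^{-2}\ln(eM)\rceil$. In each round, set $\omega_j=(1-\eta)^{c_j}$ for active $j$ and $\omega_j=0$ otherwise. Find $x$ as in \eqref{eq:cover} and add mass $b=1/\max_{j\text{ active}}f_j(x)\le1$ to it. Every round raises some active $c_j$ by $1$, so no index is active after at most $MB$ rounds.

Let $W$ be the total mass at the end, and consider $\Phi=\sum_j\omega_j$. Since $(1-\eta)^z\le1-\eta z$ on $[0,1]$, inequality \eqref{eq:cover} shows that a round multiplies $\Phi$ by at most $1-\eta b\le e^{-\eta b}$. Initially $\Phi=M$, and before the last round $\Phi\ge(1-\eta)^B$. Hence
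\[
W\le1+\frac{\ln M}{\eta}+\frac{B}{1-\eta}\le B\,\frac{1+\eta}{1-\eta}.
\]
Normalizing the mass gives a lottery $q'$ with $f_j(q')\ge B/W\ge1-2\eta$ for all $j$. So $V(q')\ge(1-4\eta)\beta\,\Opt(\ph)$, and $u(q')\ge(1-3\eta)(1-\alpha)u(\ph)$ for every test. Our candidate is $(1-3\eta/\alpha)q'+(3\eta/\alpha)\ph$. It has the required welfare, and it is fair because
\[
\Big(1-\frac{3\eta}{\alpha}\Big)(1-3\eta)(1-\alpha)+\frac{3\eta}{\alpha}\ge(1-\alpha)-(1-\alpha)\frac{3\eta}{\alpha}-3\eta+\frac{3\eta}{\alpha}=1-\alpha.\qedhere
\]
\end{proof}

\subsection{The guarantees of \texorpdfstring{\remix}{Re-Mix} are tight}
Call an algorithm \emph{black-box} if it only outputs solutions that it has received from the prior or from $\mcl$.

\begin{theorem}\label{thm:tight}
Let $\alpha\in(0,1)$ and $\lambda\in(0,1]$.
\begin{enumerate}
\item[(i)] No fair black-box algorithm guarantees a constant ratio above $\rho(\alpha,\lambda)$. This holds even for $0/1$ utilities and a known prior.
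\item[(ii)] Let $n\ge2$ and $0<\eps\le(1-\alpha)/24$. There is a cardinal instance on which every fair algorithm that obtains $(1-\eps)\Opt(\pf)$ for all priors draws $\Omega((1-\alpha)^2n/(\alpha\eps^2))$ samples in expectation for some prior. This holds even with adaptive stopping and unlimited computation.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Put $m=\lceil(1-\alpha)n\rceil$ and $m'=\lceil\lambda m\rceil$. Say that a solution \emph{serves} the agents to whom it gives utility $1$. The prior is a single solution of welfare $0$ that serves everybody. Every set of $m$ agents is served by a \emph{good} solution of welfare $1$, and every set of $m'$ agents by a \emph{poor} solution of welfare $\lambda$. The uniform lottery over good solutions is fair, so $\Opt(\pf)=1$.

For any weights, the $m'$ heaviest agents of a good solution carry at least a $\lambda$ fraction of its agents' weight. So $\mcl$ never has to return a good solution. If the algorithm outputs a poor solution with probability $\theta$, the average utility is $1-\theta(1-m'/n)$, and this must be at least $1-\alpha$. The welfare is therefore $\theta\lambda\le\alpha\lambda/(1-m'/n)$, which tends to $\rho$ as $n\to\infty$.

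(ii) We use Assouad's method. Put $m=\lfloor n/2\rfloor$ and $\gamma=12\eps/(1-\alpha)\le1/2$. The agents are the pairs $(j,b)\in[m]\times\{\pm1\}$, plus an agent with zero utility if $n$ is odd. Solution $z_j$ gives utility $1$ to both agents $(j,\pm1)$, and solution $d_{j,b}$ gives utility $1$ to agent $(j,b)$. These solutions give $0$ to everybody else and have welfare $0$. For $\sigma\in\{\pm1\}^m$, the prior $p^\sigma$ puts mass $(1-\alpha)/m$ on each $z_j$ and mass $\alpha(1+\gamma b\sigma_j)/(2m)$ on $d_{j,b}$. For each $\tau\in\{\pm1\}^m$, add a solution $x_\tau$ of welfare $1$ with
\[
u_{j,b}(x_\tau)=(1-\alpha)\,u_{j,b}(p^\tau)=\frac{1-\alpha}{m}\Big(1-\frac\alpha2+\frac{\alpha\gamma b\tau_j}{2}\Big).
\]
Then $\Opt(p^\sigma)=1$. So on $p^\sigma$, the output distribution $p$ puts mass at least $1-\eps$ on the solutions $x_\tau$.

Let $f=\sum_ju_{j,\sigma_j}$ and $Q=(1-\alpha)f(p^\sigma)\in[1-3\alpha/2,1]$. Fairness gives $f(p)\ge Q$. We have $f\le1$ on all $z_j$ and $d_{j,b}$. Moreover $f(x_\tau)=Q-(1-\alpha)\alpha\gamma\,\mathrm{dist}(\sigma,\tau)$, where $\mathrm{dist}$ is the fraction of differing coordinates. It follows that
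\[
\sum_\tau p_{x_\tau}\,\mathrm{dist}(\sigma,\tau)\le\frac{\eps(1-Q)}{(1-\alpha)\alpha\gamma}\le\frac18.
\]
Estimate $\sigma$ by $\tau$ if the output is $x_\tau$, and arbitrarily otherwise. The expected fraction of wrong coordinates is at most $1/8+\eps\le1/4$. By averaging, there are $\sigma,\sigma'$ that differ in one coordinate and whose error probabilities in that coordinate sum to at most $1/2$.

The transcripts of the algorithm under $p^\sigma$ and $p^{\sigma'}$ thus have total variation distance at least $1/2$. By Pinsker's inequality, their KL divergence is at least $1/2$. By the chain rule, this divergence equals the expected number of samples under $p^\sigma$ times
\[
\mathrm{KL}(p^\sigma\,\|\,p^{\sigma'})=\frac{\alpha\gamma}{m}\ln\frac{1+\gamma}{1-\gamma}\le\frac{4\alpha\gamma^2}{m}.
\]
So the expected number of samples is at least $m/(8\alpha\gamma^2)=(1-\alpha)^2m/(1152\,\alpha\eps^2)$.
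\end{proof}

\subsection{An ancillary guarantee for assignments}
Theorem~\ref{thm:main} needs $\alpha>0$. For assignments, an additive guarantee survives at $\alpha=0$, where no agent gives up anything. Let $\Sol$ be the set of bijections $x$ from $n$ agents to $n$ objects. Agent $a$ ranks solutions by her own object, according to a weak order $\succeq_a$. Let $V(x)=\frac1n\sum_av_{a,x(a)}$ with all $v_{a,o}\in[0,1]$.

\begin{proposition}\label{prop:zero}
In this setting, a polynomial-time algorithm with $O(n^2/\eps^2)$ samples produces a lottery that weakly stochastically dominates $\pf$ for every agent. Its welfare is within an additive $\eps$ of the best lottery with this property.
\end{proposition}

\begin{proof}
Run ordinal \remix{} with $\alpha=0$. Solve Step 2 exactly, by a linear program over doubly stochastic matrices and a Birkhoff decomposition. Dominance follows as in Lemma~\ref{lem:fair}.

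Dualize the supply constraints with prices $\pi_o\in\mathbb{R}$. For one agent, the distributions that dominate a given one arise by moving mass to weakly better objects. Therefore $n\cdot\Opt(\nu)=\min_\pi G_\nu(\pi)$, where
\[
G_\nu(\pi)=\E_{x\sim\nu}\sum_a\max_{o\succeq_ax(a)}\big(v_{a,o}+\pi_{x(a)}-\pi_o\big).
\]
Suppose that two consecutive prices in sorted order differ by more than $1$. Lower all prices above this gap equally until the gap is $1$. A term inside a maximum can increase only if $o$ is above the gap and $x(a)$ is below it. Such a term remains at most $0$, while the term for $o=x(a)$ is nonnegative. So $G_\nu$ does not increase, and $G_{\ph}$ has a minimizer $\pi$ whose prices lie in an interval of length $n-1$.

The sum $\sum_a\pi_{x(a)}$ does not depend on $x$. The quantity $\max_{o\succeq_ax(a)}(v_{a,o}-\pi_o)$ is monotone along $a$'s ranking and varies by at most $n$. Let $D_a$ be the largest difference between $\ph$ and $\pf$ on an upper contour set of $a$. Summation by parts gives
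\[
\Opt(\pf)-\Opt(\ph)\le\tfrac1n\big(G_{\pf}(\pi)-G_{\ph}(\pi)\big)\le\sum_aD_a.
\]
The Dvoretzky--Kiefer--Wolfowitz inequality gives $\E[D_a]=O(1/\sqrt s)$, which completes the proof.
\end{proof}

\section{Mixing Elements to achieve the Submodular Threshold}\label{sec:sub}
Theorem~\ref{thm:tight}(i) leaves open whether structure helps. In this section, $\Sol$ is the family of independent sets of a matroid on a ground set $E$. The functions $V,u_1,\dots,u_n$ are nonnegative, monotone and submodular on $2^E$. We have value oracles and an independence oracle. This covers the allocation of goods to submodular agents and the choice of a panel of bounded size. Fairness is cardinal. Define
\[
w(t)=1-e^{-t},\qquad c(t)=t\big(\alpha+(1-\alpha)e^{-t}\big),\qquad
\rho^*(\alpha)=\max_{0<t\le1}\;w(t)\min\Big\{1,\frac{\alpha}{c(t)}\Big\}.
\]

\begin{theorem}\label{thm:sub}
Fix $\alpha,\eps\in(0,1)$. In this setting, there is a fair polynomial-time algorithm with expected welfare at least $(1-\eps)\rho^*(\alpha)\Opt(\pf)$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no fair polynomial-time algorithm guarantees $(\rho^*(\alpha)+\eps)\Opt(\pf)$. The hardness holds even for one agent, weighted coverage functions and a deterministic prior.
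\end{theorem}

\begin{remark}
The ratio $c(t)/w(t)=\alpha t+t/(e^t-1)$ is convex in $t$, and its derivative at $t=1$ is $\alpha-(e-1)^{-2}$. Also $c(1)>\alpha$, so the choice $t=1$ gives $\rho(\alpha,1-1/e)$. Hence $\rho^*(\alpha)$ equals the black-box ratio for $\alpha\le(e-1)^{-2}$ and exceeds it for $(e-1)^{-2}<\alpha<1$. At $\alpha=1/2$, the guarantees of \smix{}, Theorem~\ref{thm:main} and Theorem~\ref{thm:sub} are about $0.316$, $0.462$ and $0.483$.
\end{remark}

The algorithm is \remix{} with a better responder. The responder keeps a $1-t$ fraction of a fair sample and fills the remaining room greedily. This earns a $w(t)$ fraction of the optimal welfare and costs the agents a $c(t)$ fraction of their weighted utility.

We use three known facts. Let $h$ be nonnegative, monotone and submodular, with multilinear extension $H$, and let $\mathcal{P}$ be the matroid polytope.
\begin{enumerate}
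\item[(F1)] Continuous greedy, stopped at time $t\le1$, finds a random $z\in t\mathcal{P}$ with $\E[H(z)]\ge e^{-t}h(\emptyset)+(w(t)-\eta)\max_\Sol h$, in time polynomial in $|E|$ and $1/\eta$ \cite{CCPV11,FNS11}.
\item[(F2)] Pipage rounding turns any $z\in\mathcal{P}$ into a random $Y\in\Sol$ with $\E[h(Y)]\ge H(z)$, in polynomial time \cite{CCPV11}.
\item[(F3)] If $R$ contains each element of $X$ independently with probability $1-t$, then $\E[h(Z\cup R)]\ge(1-t)h(Z\cup X)+t\,h(Z)$ for every $Z\subseteq E$ \cite{FMV11}.
\end{enumerate}

\begin{proof}[Proof of the algorithmic part of Theorem~\ref{thm:sub}]
By Lemmas~\ref{lem:fair}--\ref{lem:respond}, it suffices to build a $\rho^*$-responder with error $O(\eta)$ that fails with exponentially small probability. Failures do not affect fairness. Let $t$ attain the maximum in $\rho^*$. Given weights $y$, write $g=g_y$ and $g^*=\max_\Sol g$.

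Fix a sample $X$. Let $R$ be as in (F3), and put $h(Z)=\E[g(Z\cup R)]$. We apply (F1) to the average of $g(\cdot\cup R)$ over polynomially many independent copies of $R$. We always have $0\le g(Z\cup R)-g(Z)\le g^*$. So by Hoeffding's inequality and a union bound, with probability $1-\eta$ this average is within $\eta g^*$ of $h$ on all sets. Since $h\le2g^*$ on $\Sol$, we obtain $z\in t\mathcal{P}$ with
\[
\E[H(z)]\ge e^{-t}h(\emptyset)+w(t)h(Z)-O(\eta)g^*\qquad\text{for all }Z\in\Sol.
\]
The point $z+(1-t)\mathbf{1}_X$ lies in $\mathcal{P}$. By monotonicity, the multilinear extension of $g$ at this point is at least $H(z)$. So (F2) gives $Y\in\Sol$ with $\E[g(Y)]\ge\E[H(z)]$.

Monotonicity and (F3) give $\E[V(Z\cup R)]\ge V(Z)$ and $\E[u_a(Z\cup R)]\ge(1-t)u_a(X)+t\,u_a(Z)$. We use these bounds for both $\emptyset$ and $Z$, and get
\[
\E[g(Y)]\ge y_0\,w(t)V(Z)+\sum_ay_a\big((1-t)u_a(X)+t\,w(t)u_a(Z)\big)-O(\eta)g^*.
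\]
Now average over $X\sim\ph$, and over $Z$ drawn from a lottery attaining $\Opt(\ph)$. Since $1-t+(1-\alpha)t\,w(t)=1-c(t)$, some sample $X$ satisfies
\[
\E[g(Y)]\ge y_0\,w(t)\Opt(\ph)+(1-c(t))\sum_ay_a\,u_a(\ph)-O(\eta)g^*.
\]
Some sample also has $g(X)\ge\sum_ay_a\,u_a(\ph)$. Combine these two bounds with weights $\theta=\min\{1,\alpha/c(t)\}$ and $1-\theta$. The larger of the two is then at least
\begin{equation}\label{eq:target}
y_0\,\rho^*(\alpha)\Opt(\ph)+(1-\alpha)\sum_ay_a\,u_a(\ph)-O(\eta)g^*.
\end{equation}

By Markov's inequality for $g^*-g(Y)$, a run gives $g(Y)\ge\E[g(Y)]-\eta g^*$ with probability at least $\eta/2$. Repeat the construction polynomially many times for every sample. Return the best set $x$ among all sets $Y$, all samples, and the greedy $\frac12$-approximation for $g$. Except with exponentially small probability, $g(x)$ satisfies the bound \eqref{eq:target}. As $g^*\le2g(x)$, the additive error becomes a factor $1-O(\eta)$, as \eqref{eq:respond} requires.
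\end{proof}

\subsection{The submodular guarantee is tight}
We first show that no distribution over $t$ improves on the two-point distributions used above.

\begin{claim}\label{clm:twopoint}
If $t$ is a random variable in $[0,1]$ with $\E[c(t)]\le\alpha$, then $\E[w(t)]\le\rho^*(\alpha)$.
\end{claim}

\begin{proof}
As a function of $w\in[0,1-1/e]$, the cost is $c=-(1-(1-\alpha)w)\ln(1-w)$. Its second derivative is $(\alpha-(1-\alpha)(1-w))/(1-w)^2$, whose numerator is increasing. So for some $w_0$, the cost is concave on $[0,w_0]$ and convex on $[w_0,1-1/e]$. Split each value in $[0,w_0]$ between $0$ and $w_0$, preserving its mean. Then replace the values in $[w_0,1-1/e]$ by their conditional mean. Neither step changes $\E[w]$ or increases $\E[c]$. Now $t$ takes a single value $t_1$ with some probability $\theta$ and is $0$ otherwise. Since $\theta c(t_1)\le\alpha$, we get $\theta w(t_1)\le\rho^*(\alpha)$.
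\end{proof}

\begin{proof}[Proof of the hardness part of Theorem~\ref{thm:sub}]
For every $\delta>0$, given a set system and an integer $\kappa$, it is NP-hard to distinguish the following two cases \cite{Fei98,FLT04}. In the \emph{yes} case, $\kappa$ sets cover all points. In the \emph{no} case, any $\ell\le\kappa$ sets cover at most a $1-e^{-\ell/\kappa}+\delta$ fraction of the points. (The result is usually stated with $(1-1/\kappa)^\ell$. This differs from $e^{-\ell/\kappa}$ by at most $1/\kappa$, and instances with bounded $\kappa$ can be solved by enumeration.)

Let the ground set consist of the given sets and a set $P$ of $\kappa$ new elements. The solutions are the subsets of size at most $\kappa$, and the prior is the solution $P$. Let $V(Z)$ be the fraction of points covered by $Z\setminus P$. The single agent has utility
\[
u(Z)=1-t_Z\big(1-(1-\alpha)V(Z)\big),\qquad\text{where }t_Z=1-|Z\cap P|/\kappa.
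\]
This is a weighted coverage function. Indeed, draw independently a uniform element of $P$, a uniform point, and a coin with heads probability $1-\alpha$. Then $u(Z)$ is the probability that $Z$ contains the element, or that the coin shows heads and $Z$ covers the point. Note that $u(P)=1$.

In the yes case, a cover has utility $1-\alpha$ and welfare $1$, so $\Opt(\pf)=1$. In the no case, every solution $Z$ has $V(Z)\le w(t_Z)+\delta$, and hence $1-u(Z)\ge c(t_Z)-\delta$. A fair lottery therefore has $\E[c(t_Z)]\le\alpha+\delta$. Reset $t_Z$ to $0$ with probability $\delta/(\alpha+\delta)$ and apply Claim~\ref{clm:twopoint}. This shows that the welfare is at most $(1+\delta/\alpha)\rho^*(\alpha)+\delta$, which is at most $\rho^*(\alpha)+\eps/2$ for $\delta=\alpha\eps/4$. Averaging the welfare over $O(1/\eps^2)$ runs of a fair $(\rho^*(\alpha)+\eps)$-approximation would thus distinguish the two cases.
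\end{proof}

The same hardness holds for utilitarian welfare with two agents. Give them the utilities $V$ and $\delta u$. This adds no constraint and changes the welfare by at most $\delta$.

\section{Interpolating under any Convex Notion of Fairness}\label{sec:universal}
Total variation and \eqref{eq:fair} are two of many ways to stay close to a prior. A \emph{convex notion of fairness} is a closed convex set $\R\subseteq\Delta\times\Delta$ that contains every pair $(\nu,\nu)$. We call $p$ fair for $\nu$ if $(\nu,p)\in\R$, and we define fair algorithms as before. Examples include bounds on total variation, KL divergence or Wasserstein distance, imposed on the whole lottery or on each agent's marginal. Both of our guarantees are examples too, also for $\alpha=0$.

In this section, Step 2 of \remix{} maximizes $V(q)$ exactly, subject to $(\ph,q)\in\R$. We make no claim about running time. Write $\A(\nu)$ for the output distribution of an algorithm $\A$ on the prior $\nu$.

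\begin{theorem}\label{thm:universal}
For every convex notion of fairness, \remix{} with $s$ samples is fair. Moreover, let $\A$ be any fair algorithm and $\pf$ any prior. If $\A$ draws at most $r$ samples on $\pf$, then
\[
V(\pout)\ge\Big(1-\frac{r^2}{2s}\Big)V(\A(\pf)).
\]
If $\A$ draws at most $r$ samples in expectation on $\pf$, then $V(\pout)\ge V(\A(\pf))-\frac{r}{\sqrt{2s}}\max_\Sol V$.
\end{theorem}

\begin{proof}
By convexity, $(\pf,\pout)=\E[(\ph,q)]\in\R$. Since $\A$ is fair for every prior, $\A(\ph)$ is feasible in Step 2. Hence $V(\pout)\ge\E[V(\A(\ph))]$.

To run $\A$ on $\ph$, feed it $X_{I_1},X_{I_2},\dots$ with independent uniform indices in $[s]$. Let $J$ be the number of indices before the first repetition. Given the indices, the first $J$ inputs are independent draws from $\pf$. Extend them by fresh draws to an infinite independent sequence from $\pf$, which is then independent of $J$. Run $\A$ on this sequence with the same coins, and let $\tau$ be the number of samples it uses. The two runs agree if $\tau\le J$. Given the second run, the event $J<\tau$ has probability at most $\min\{1,\tau^2/(2s)\}\le\tau/\sqrt{2s}$. Both bounds follow, since $V\ge0$.
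\end{proof}

\subsection{The quadratic overhead is tight}
The next theorem shows that no algorithm can avoid the square. It also shows that a linear number of samples is needed to beat \smix{} by any constant, under the ordinal guarantee as well as the cardinal one.

\begin{theorem}\label{thm:square}
Fix $\alpha,\eps\in(0,1)$, and let fairness be defined by \eqref{eq:fair}. There is a constant $c_0>0$ such that, for infinitely many $n$, there is an instance with $n$ agents, $0/1$ utilities and $0/1$ welfare, and a family of priors $p^T$, with the following properties.
\begin{enumerate}
\item[(i)] For each $T$, some fair algorithm $\A_T$ draws $O(\sqrt n)$ samples and has welfare at least $1-\eps$ on $p^T$.
\item[(ii)] Every fair algorithm that draws at most $c_0n$ samples in expectation on each $p^T$ has welfare at most $\alpha+\eps$ on some $p^T$.
\end{enumerate}
\end{theorem}

\begin{proof}
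Put $\ell=\lceil\log_2(1/\alpha)\rceil$ and $L=\lceil100(\ell+1)/\eps^2\rceil$, and let $N$ be a large multiple of $L^2$. The $n=LN$ agents form $N$ blocks of size $L$. Solution $d_a$ serves only agent $a$, and solution $z_j$ serves exactly block $j$. These have welfare $0$. One further solution, called \emph{idle}, serves nobody and has welfare $1$.

The set $T$ ranges over all sets of $N$ agents of the following form. It contains exactly one agent from each of $N_1=N/L$ \emph{lone} blocks, and all agents of $N_2=(L-1)N/L^2$ \emph{full} blocks. The prior $p^T$ is uniform on $D_T=\{d_a:a\in T\}$.

(i) We use collisions, as in uniformity testing \cite{GR11}, but here they also serve to compensate agents. Put $r=\lceil\sqrt{72N/(\eps L)}\rceil$, which is at least $9$ for large $N$. Let $q^T$ be the lottery that is idle with probability $1-\eps/2$, and otherwise picks $z_j$ for a uniform block $j$ that meets $T$. At most $2N/L$ blocks meet $T$. So $q^T$ gives every agent of $T$ utility at least $\eps L/(4N)\ge18/r^2$.

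A \emph{trial} draws samples $X_0,X_1,\dots,X_r$. It succeeds if $X_0\in D_T$ and $X_1,\dots,X_r$ are distinct. The algorithm $\A_T$ runs $\ell$ trials, and outputs a fresh sample if any of them fails. Otherwise it runs a final trial and outputs
\begin{itemize}
\item $X_0$, if $X_0\notin D_T$;
\item a draw from $q^T$, if the trial succeeds;
\item a solution that is repeated among $X_1,\dots,X_r$, in the remaining case.
\end{itemize}
On $p^T$, a trial fails with probability at most $r^2/(2N)\le46/(\eps L)$. So all trials succeed with probability at least $1-\eps/2$, and the welfare is at least $1-\eps$.

To prove fairness, take an arbitrary prior $\nu$, and let $\theta$ be the probability that a trial succeeds. If $\theta<1/2$, the output is a fresh sample with probability $1-\theta^\ell\ge1-\alpha$, and we are done. So let $\theta\ge1/2$. We show that the final trial gives each agent $a$ utility at least $u_a(\nu)$. The first case pays her for all solutions outside $D_T$. If $a\in T$, she is still owed $b=\nu_{d_a}$. If $b\le9/r^2$, the second case pays this, since it gives her at least $18\theta/r^2$.

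Suppose that $b>9/r^2$. Let $\zeta$ be the probability that $r-2$ samples are distinct and avoid $d_a$. A distinct sequence contains $d_a$ at most once, so $\theta\le\nu(D_T)(1+rb)\zeta$. The third case outputs $d_a$ whenever $X_0\in D_T$, the solution $d_a$ occurs exactly twice among $X_1,\dots,X_r$, and nothing else repeats. This has probability
\[
\nu(D_T)\binom r2b^2\zeta\ge\frac{r(r-1)b^2}{4(1+rb)}\ge b.
\]
The last inequality is equivalent to $r(r-5)b\ge4$, which holds because $b>9/r^2$ and $r\ge9$.

(ii) Choose $T$ uniformly at random. Condition on the coins and the samples of the algorithm, and let $\tau$ be the number of samples. Every $T$ that contains the sampled agents has likelihood $N^{-\tau}$, so the posterior is uniform over these sets. We claim that each block $j$ is lone with posterior probability at most $1/L+L\tau/N$.

For $\tau>N_2$ this bound exceeds $1$, so assume $\tau\le N_2$. Condition further on the intersection of $T$ with all sampled blocks other than $j$. Among the remaining blocks, of which there are at least $N-\tau$, there are $N_1'\le N_1$ lone blocks and $N_2'\ge N_2-\tau$ full blocks. If $j$ has two distinct sampled agents, it is not lone. If it has none, it is lone with probability at most $N_1/(N-\tau)$. If it has exactly one, it is lone with probability
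\[
\frac{N_1'/L}{N_1'/L+N_2'}\le\frac{N_1}{N_1+L(N_2-\tau)}=\frac{N_1}{N-L\tau}.
\]
With $z=L\tau/N\le1-1/L$, each of these bounds is at most $\frac{1/L}{1-z}\le1/L+z$. This proves the claim.

Every solution other than the idle one serves agents of a single block. Each of the $N/L$ members of $T$ in a lone block is owed utility $(1-\alpha)/N$. So the output belongs to a lone block with probability at least $(1-\alpha)/L$. Let $\bar V$ be the probability that the output is idle, which is the welfare averaged over $T$. The claim gives
\[
\frac{1-\alpha}{L}\le\frac{1-\bar V}{L}+\frac{L\,\E[\tau]}{N}.
\]
Hence $\bar V\le\alpha+L^3\E[\tau]/n$, and $c_0=\eps/L^3$ proves (ii).
\end{proof}

\end{document}
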